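# Certifying the True Frequent Itemsets in Polynomial Time with a Near-Optimal Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset of $n$ transactions over $d$ items is drawn from an unknown distribution. We want to report the itemsets that have probability at least $\theta$, and no others. The usual approach raises the mining threshold by a margin derived from a VC-dimension or a Rademacher average. We show that this approach faces a computational barrier. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, an efficiently computed threshold can be forced to use almost the union-bound margin $\sqrt{d/n}$ on distributions where almost $1/\sqrt n$ suffices. We then bypass the barrier by giving each itemset its own margin, computed in two scans of the data. The resulting test controls the probability of any false positive under every distribution. Up to logarithmic factors and the sampling error of a single itemset, its margin matches the local Rademacher average. It also matches the best margin that any algorithm, however slow, can guarantee for the distributions within a constant factor of the observed one. Finally, if one-way functions exist, this guarantee cannot be strengthened to match the best threshold for each individual distribution.

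**Keywords:** Frequent itemsets, False positives, Rademacher averages, Sample compression, Local minimax optimality, Hardness of approximation.

## 1 Introduction

An itemset can be frequent in a dataset by chance. Since a miner examines exponentially many itemsets, many of its findings may fail to hold in the population that produced the data. Riondato and Vandin [20] therefore asked for the *True Frequent Itemsets* (TFIs), those with probability at least $\theta$ under the generating distribution. An algorithm should report as many TFIs as it can, and should report any other itemset with probability at most $\delta$.

A union bound solves the problem by mining at threshold about $\theta+\sqrt{d/n}$. This margin ignores the data and is often far too large. The work of [20] and its successors replaces it with data-dependent margins. Among these, the ones that are always fast to compute can be loose, and the sharp ones require a search over exponentially many itemsets. This leaves a basic question: *can a polynomial-time algorithm always use a margin as small as the data allow?*

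The answer is no for algorithms that output a threshold. It is yes, up to logarithmic factors, if each itemset may have its own margin.

To see how such a margin can be read from the data, consider an itemset $A$ contained in $N$ transactions. Suppose these transactions form $k$ equal groups, and each group lacks one item that all the others contain. By adding items to $A$ we can discard any selection of the groups. So $A$ has $2^k$ competitors, and an excess of about $\sqrt{kN}$ transactions can be explained by selection alone. We prove a converse: up to logarithmic factors, groups of this kind are the *only* way in which the frequency of an itemset can be inflated. They can be detected for a given $A$ in linear time, although finding the worst $A$ is NP-hard.

### 1.1 Our contributions

- We define the *absence index* $\Gamma(A)$ of an itemset. With probability $1-\delta$, simultaneously for all $A$, the observed frequency exceeds the true one by at most $O(\log^2(nd/\delta))\,\Gamma(A)/n$ (Theorem 1). The largest index determines the Rademacher average of the dataset up to logarithmic factors (Theorem 2).

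- We give a test for TFIs that takes time $O(nd)$ per itemset, and a miner with polynomial delay (Theorem 3). Their margin matches the local Rademacher average (Theorem 4) and the local minimax margin of unrestricted algorithms (Theorem 6). Both comparisons hold up to logarithmic factors and an additive $\sqrt{\theta/n}$. The method also gives simultaneous two-sided intervals for labelled data (Theorem 5).

- We prove that efficiently computed thresholds lose a factor $d^{1/2-o(1)}$ in the margin, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 7). This covers every method that outputs a threshold, whatever complexity measure it uses.

- Assuming one-way functions, we prove that no valid polynomial-time method can compete with the best threshold for each single distribution (Theorem 8).

**Outline.** Section 2 discusses related work and Section 3 fixes notation. Section 4 develops the absence index, and Section 5 presents the algorithm. Section 6 contains the lower bounds, and Section 7 concludes.

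## 2 Previous work

Riondato and Upfal bounded the VC-dimension of itemsets by the d-index [18], and later gave upper bounds to their Rademacher average [19]. Riondato and Vandin [20] introduced the TFIs and restricted the VC analysis to the negative border. Pellegrina et al. [17] estimate the Rademacher average by Monte Carlo trials and apply it to the TFIs. Each trial is solved by branch and bound, which takes exponential time in the worst case. Working with the negative border is also costly in general. Listing it includes hypergraph dualization, which has no output-polynomial algorithm under the Exponential Time Hypothesis [12].

For labelled data, corrections for multiple testing have been obtained by counting testable itemsets [22] and by permutation testing [15]. Webb [24] assigns different critical values to itemsets of different lengths. Our margins also vary with the itemset, but they depend on the data and come with matching lower bounds. Kothari and Livni [13] relate an efficient analogue of Rademacher complexity to agnostic learning. Our algorithm never estimates that complexity.

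Several ingredients of our proofs are classical. Describing a hypothesis by a few sample points is sample compression [14], and doing so by intersection is the closure algorithm [11]. Summing errors over scales is chaining [8], for which Audibert and Bousquet [1] gave hypothesis-dependent bounds. The items that are rarely absent from the support of an itemset form its almost-closure [5], and related quantities serve as measures of robustness [3, 21].

The reduction in Theorem 7 follows the graph-product approach of Chalermsook et al. [6] to induced matchings. Theorem 8 uses the equivocation of pseudorandom commitments [16, 7]. To our knowledge, the absence index, its equivalence with the Rademacher average, and the resulting optimality guarantees are new.

## 3 Preliminaries

### 3.1 Itemsets mining

Let $\mathcal I$ be a set of $d$ items and $\pi$ a distribution on its subsets. The dataset $\mathcal D=(\tau_1,\dots,\tau_n)$, with $n\ge2$, consists of independent samples from $\pi$. We call the indices $1,\dots,n$ *rows*. For an itemset $A$ put
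$$T(A)=\{\tau\subseteq\mathcal I:A\subseteq\tau\},\qquad T_{\mathcal D}(A)=\{i:A\subseteq\tau_i\},\qquad N(A)=|T_{\mathcal D}(A)|.$$
Its frequency is $f(A)=N(A)/n$ and its true frequency is $t(A)=\pi(T(A))$. We write $\mathsf{FI}(\mathcal D,\theta)=\{A:f(A)\ge\theta\}$ and $\mathsf{TFI}(\pi,\theta)=\{A:t(A)\ge\theta\}$.

A *procedure* maps $(\mathcal D,\theta)$, possibly at random, to a collection of itemsets. It is *polynomial-time* if it produces a circuit for membership in this collection in polynomial time. It is *valid at level $\delta$* if, for every $\pi$, the collection is contained in $\mathsf{TFI}(\pi,\theta)$ with probability at least $1-\delta$.

**Goal.** We seek a valid polynomial-time procedure that reports all of $\mathsf{TFI}(\pi,\theta+\varepsilon)$, for a *margin* $\varepsilon$ that is as small as possible.

Throughout, $\delta\in(0,1)$ and
$$\ell=\ln(4nd/\delta),\qquad \lambda=60\ell^2 .$$

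### 3.2 Rademacher averages

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. The Rademacher average of a collection $\mathcal C$ of itemsets is
$$R_{\mathcal D}(\mathcal C)=\frac1n\,\mathbb E_\sigma\max_{A\in\mathcal C}\Big|\sum_{i\in T_{\mathcal D}(A)}\sigma_i\Big|.$$
Maxima over empty sets are zero. We use the inequalities of Chernoff, Hoeffding and McDiarmid, and the following standard facts [4].

- *Symmetrization:* $\mathbb E\max_{A\in\mathcal C}|f(A)-t(A)|\le2\,\mathbb E R_{\mathcal D}(\mathcal C)$.
- *Massart's lemma:* for $S$ sets of rows, each of size at most $z$, the largest absolute sum of signs has expectation at most $\sqrt{2z\ln(2S)}$.
- *Hölder's inequality:* $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$. In particular, $\mathbb E|\sigma_1+\dots+\sigma_p|\ge\sqrt{p/3}$.

**Fact 1.** *Let $X$ be a sum of independent $[0,1]$-valued variables, and let $x>0$. With probability at least $1-e^{-x}$,*
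$$\mathbb EX\ge X-\sqrt{2Xx}-x.$$

Indeed, Bernstein's inequality gives $X\le \mathbb EX+\sqrt{2x\,\mathbb EX}+x$ with this probability. The claim follows by considering the cases $\mathbb EX\ge X$ and $\mathbb EX<X$.

## 4 The absence index of an itemset

**Definition 1.** The *absence count* of an item $a$ with respect to $A$ is
$$c_A(a)=N(A)-N(A\cup\{a\}).$$
For an integer $q\ge1$, let $u_A(q)$ be the number of rows of $T_{\mathcal D}(A)$ that lack some item with absence count at most $q$. The *absence index* of $A$ is
$$\Gamma(A)=\max\Big\{\sqrt{N(A)},\ \max_{q\ge1}\frac{u_A(q)}{\sqrt q}\Big\}.$$

One scan of $\mathcal D$ finds the absence counts. A second finds, for each row of $T_{\mathcal D}(A)$, the smallest count of an item that it lacks. A histogram of these minima gives $\Gamma(A)$, in total time $O(nd)$. In the example of the introduction, $\Gamma(A)=\sqrt{kN}$.

### 4.1 A small index prevents overfitting

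For a nonempty set $I$ of rows let $H(I)=T(\bigcap_{i\in I}\tau_i)$, and let $H(\emptyset)=\emptyset$. A *$k$-layer* is a set $H(I)\setminus H(I')$ with $I'\subseteq I$ and $1\le|I|\le k$. The next lemma splits the observed support of $A$ into layers, so that layers with many rows have short descriptions.

**Lemma 1.** *Let $N=N(A)\ge1$ and $\Gamma=\Gamma(A)$, and let $J$ be the least integer with $2^J>N$. There are disjoint sets $Z_0,\dots,Z_J\subseteq T(A)$ that together contain $\tau_i$ for every $i\in T_{\mathcal D}(A)$. Each $Z_j$ is a $k_j$-layer and contains at most $z_j$ rows, where*
$$k_j=7\ell\,\Gamma\,2^{-j/2},\qquad z_j=\sqrt2\,\Gamma\,2^{j/2}.$$

*Proof.* We build $I_J\subseteq\dots\subseteq I_0\subseteq T_{\mathcal D}(A)$ so that every item common to the rows of $I_j$ has absence count less than $2^j$. Any single row of $T_{\mathcal D}(A)$ serves as $I_J$.

Given $I_{j+1}$, consider the items with absence count in $[2^j,2^{j+1})$. If there are none, put $I_j=I_{j+1}$. Otherwise let $U$ be the set of rows of $T_{\mathcal D}(A)$ that lack one of them. Then
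$$2^j\le|U|\le u_A(2^{j+1})\le z_j.$$
By averaging, for any subset of these items, some row of $U$ lacks at least a fraction $2^j/|U|$ of the subset. Choosing such rows greedily eliminates all the items within
$$\frac{|U|}{2^j}(1+\ln d)\le\sqrt2\,\ell\,\Gamma\,2^{-j/2}$$
steps. Add the chosen rows to $I_{j+1}$ to obtain $I_j$.

Summing the geometric series gives $|I_j|\le1+5\ell\Gamma2^{-j/2}$. This is at most $k_j$, because $2^{j/2}\le\sqrt{2N}\le\sqrt2\,\Gamma$.

Put $I_{J+1}=\emptyset$ and $Z_j=H(I_j)\setminus H(I_{j+1})$. All selected rows contain $A$, so $Z_j\subseteq T(A)$. The items common to $I_0$ have absence count zero, so $H(I_0)$ contains every row of $T_{\mathcal D}(A)$.

For $j<J$, a row in $Z_j$ lacks an item with absence count below $2^{j+1}$. There are at most $u_A(2^{j+1})\le z_j$ such rows. Finally, $Z_J$ contains at most $N\le\Gamma2^{J/2}$ rows. ∎

**Theorem 1.** *For every $\pi$, with probability at least $1-\delta$, all itemsets $A$ satisfy*
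$$t(A)\ \ge\ f(A)-\lambda\,\Gamma(A)/n .$$

*Proof.* Fix $I'\subseteq I$ with $|I|=k\ge1$, and condition on the transactions in $I$. The layer $Z=H(I)\setminus H(I')$ is then fixed, and the other $n-k$ transactions are independent. Let $z$ be the number of rows in $Z$. Between $z-k$ and $z$ of them lie outside $I$. By Fact 1 with $x=k\ell$, except with probability $e^{-k\ell}$,
$$n\,\pi(Z)\ge z-\sqrt{2zk\ell}-2k\ell. \tag{1}$$
There are at most $(2n)^k$ pairs $(I,I')$ with $|I|=k$, and $\sum_{k\ge1}(2ne^{-\ell})^k\le\delta$. So (1) holds for all pairs with probability at least $1-\delta$.

Assume this event. The claim is trivial if $N(A)=0$. Otherwise sum (1) over the layers of Lemma 1. We have
$$\sqrt{2z_jk_j\ell}\le5\ell\Gamma,\qquad J+1\le\log_2(4n)\le1.5\ell,\qquad \sum_j2k_j\ell\le48\ell^2\Gamma.$$
Hence $n\,t(A)\ge N(A)-56\ell^2\Gamma$. ∎

### 4.2 A large index implies a large Rademacher average

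A row is *private to $a$ in $B$* if $a$ is the only item of $B$ that it lacks. Different items of $B$ have disjoint sets of private rows.

**Lemma 2.** *Suppose $\Gamma(A)>\sqrt{8N(A)}$. Then there are an itemset $B\supseteq A$ with $f(B)\ge\frac34f(A)$, an integer $p\ge1$, and $K$ items of $B\setminus A$ with at least $p$ private rows each, such that*
$$K\sqrt p\ge\Gamma(A)/700 .$$

*Proof.* Write $N=N(A)$ and $\Gamma(A)=u/\sqrt q$, where $u=u_A(q)\le N$. The hypothesis gives $q<N/8$.

Starting from $A$, repeatedly add the item that removes the most rows from the current support, choosing among the items with $c_A(a)\le q$. Stop once at least $u/8$ rows have been removed. This must happen, since adding all these items removes $u$ rows. The numbers removed in successive steps are nonincreasing and lie in $[1,q]$. Their total is at most $u/8+q\le N/4$.

Let phase $j\ge0$ consist of the steps that remove more than $q2^{-j-1}$ and at most $q2^{-j}$ rows. Since $\sum_j2^{-j/2}<4$, some phase $j$ removes at least $u2^{-j/2}/32$ rows. Put $g=q2^{-j}$ and let $m$ be the number of items added in this phase. Then
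$$m\sqrt g\ge\Gamma(A)/32 .$$

Let $B'$ be the itemset at the start of the phase. For an item $a$ of the phase, let $E_a$ be the set of rows of $T_{\mathcal D}(B')$ that lack $a$. Let $F_a\subseteq E_a$ be the set of rows removed when $a$ was added. The greedy rule gives $|E_a|\le g$. The sets $F_a$ are disjoint and larger than $g/2$. Therefore, for every item $b$ of the phase,
$$\sum_{a\ne b}|F_a\cap E_b|\le |E_b|-|F_b|\le g/2.$$

Select each item of the phase independently with probability $1/8$. Define the *loss* of a selected item $a$ as the sum of $|F_a\cap E_b|$ over the other selected items $b$. The expected total loss is at most $mg/128$. So in expectation at most $m/32$ selected items have loss above $g/4$. Some selection therefore has $K\ge m/8-m/32=3m/32$ items with loss at most $g/4$.

Add these $K$ items to $B'$ to form $B$. Each has more than $g/4$ private rows. Taking $p$ to be the smallest of these numbers,
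$$K\sqrt p\ge\frac{3m\sqrt g}{64}\ge\frac{\Gamma(A)}{700}.$$
Since $B$ is contained in the final greedy itemset, $N(B)\ge3N/4$. ∎

**Theorem 2.** *For every dataset and every itemset $A$,*
$$\Gamma(A)\le2800\,n\,R_{\mathcal D}(\{B:B\supseteq A\}).$$
*Moreover, with $\Gamma^*=\max_A\Gamma(A)$,*
$$\Gamma^*/2800\ \le\ n\,R_{\mathcal D}(2^{\mathcal I})\ \le\ 8\ell^2\,\Gamma^* .$$

*Proof.* If $\Gamma(A)\le\sqrt{8N(A)}$, the itemset $A$ alone contributes at least $\sqrt{N(A)/3}\ge\Gamma(A)/5$ to $nR_{\mathcal D}$.

Otherwise take $B,K,p$ from Lemma 2. Given the signs, let $S$ consist of those of the $K$ items whose private rows have a positive sum. The support of $B\setminus S$ includes the private rows of the items in $S$, and excludes those of the others. The signs on all remaining rows are independent of $S$. Hence
$$\mathbb E\sum_{i\in T_{\mathcal D}(B\setminus S)}\sigma_i\ \ge\ \frac K2\sqrt{p/3}\ \ge\ \frac{K\sqrt p}{4}. \tag{2}$$
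As $B\setminus S\supseteq A$, both lower bounds follow.

For the upper bound, define $k_j,z_j$ as in Lemma 1 with $\Gamma^*$ in place of $\Gamma$, for all $j$ with $2^j\le2n$. Every support is a disjoint union of at most one $k_j$-layer, with at most $z_j$ rows, for each $j$. Including the empty set, there are at most $2(2n)^{k_j}$ such layers. Also $k_j\ge2$, because $\Gamma^*\ge\Gamma(\emptyset)\ge\sqrt n$. Massart's lemma bounds the contribution of each $j$ by $\sqrt{2z_jk_j\ell}\le5\ell\Gamma^*$. There are at most $1.5\ell$ values of $j$. ∎

## 5 Certifying the True Frequent Itemsets

Theorem 1 suggests accepting $A$ when $f(A)-\lambda\Gamma(A)/n\ge\theta$. We add one step, so that the margin depends only on itemsets whose frequency is comparable to $\theta$. To certify $A$, it is enough to certify one of its supersets.

**Algorithm** $\mathrm{Certify}(\mathcal D,\theta,\delta,A)$.

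1. Set $B=A$. Go through the items once, adding $a$ to $B$ whenever $f(B\cup\{a\})\ge6\theta/5$.
2. Accept if and only if $f(B)-\lambda\Gamma(B)/n\ge\theta$.

The following quantity is used only in the analysis:
$$M(\mathcal D,\theta)=\frac\lambda n\max\Big\{\sqrt{2n\theta},\ \max_{B:\ \theta\le f(B)\le3\theta/2}\Gamma(B)\Big\}.$$

**Theorem 3.** *Certify runs in time $O(nd)$ and is valid at level $\delta$. If $M=M(\mathcal D,\theta)\le\theta/5$, it accepts every itemset in $\mathsf{FI}(\mathcal D,\theta+M)$. In that case a collection of accepted itemsets containing $\mathsf{FI}(\mathcal D,\theta+M)$ can be listed with delay $O(nd^3)$.*

*Proof.* Step 1 takes time $O(n)$ per item if we maintain the current support. On the event of Theorem 1, acceptance implies $t(A)\ge t(B)\ge\theta$.

Let $f(A)\ge\theta+M$. Either $B=A$ or $f(B)\ge6\theta/5$, so $f(B)\ge\theta+M$. If $f(B)\le3\theta/2$, the definition of $M$ gives acceptance.

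Otherwise put $N=N(B)>3n\theta/2$. Every item outside $B$ was refused in Step 1, so its absence count with respect to $B$ exceeds $N-6n\theta/5>N/5$. Thus $\Gamma(B)\le\sqrt{5N}$. The assumption $M\le\theta/5$ gives $\lambda^2\le n\theta/50<N/75$. Hence $\lambda\Gamma(B)<N/3<N-n\theta$, and $A$ is accepted.

For listing, order the items and search depth-first from $\emptyset$. Extend an itemset only by later items, and stop at rejected itemsets. All prefixes of a member of $\mathsf{FI}(\mathcal D,\theta+M)$ are accepted, so every member is reached. There are $O(d^2)$ tests between two outputs. ∎

### 5.1 The margin under the generating distribution

We compare the margin with the local Rademacher average, in the sense of [2]:
$$\rho(\pi,\theta)=\mathbb E\,R_{\mathcal D}(\mathcal C_\theta),\qquad \mathcal C_\theta=\{A:t(A)\le4\theta\}.$$
It is at most the expected Rademacher average of all itemsets.

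**Theorem 4.** *There is an absolute constant $C$ with the following property. Let*
$$\varepsilon=C\lambda\big(\rho(\pi,\theta)+\sqrt{\theta/n}\big).$$
*If $\varepsilon\le\theta/5$, then with probability at least $9/10$ Certify accepts every itemset in $\mathsf{TFI}(\pi,\theta+\varepsilon)$.*

*Proof.* Write $\rho=\rho(\pi,\theta)$. By symmetrization and Markov's inequality, each of the events
$$\max_{A\in\mathcal C_\theta}|f(A)-t(A)|\le60\rho,\qquad R_{\mathcal D}(\mathcal C_\theta)\le30\rho$$
fails with probability at most $1/30$.

Call $B$ *steep* if $t(B)>4\theta$ and $t(B\cup\{a\})\le t(B)/2$ for all $a\notin B$. Let $k=\lceil\log_2(2d)\rceil$. The intersection of $k$ independent transactions equals a given steep $B$ with probability at least
$$t(B)^k(1-d2^{-k})\ge(4\theta)^k/2.$$
The hypothesis gives $n\theta\ge25C^2\lambda^2$, so there are at most $2n^k$ steep itemsets. By the Chernoff bound, all of them have $f(B)>2\theta$, except with probability $2n^ke^{-n\theta/2}\le1/30$.

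Assume these three events. If $t(A)>2\theta$, take a maximal $B\supseteq A$ with $t(B)>2\theta$. Either $B\in\mathcal C_\theta$ or $B$ is steep. In both cases
$$f(A)\ge f(B)\ge2\theta-60\rho>3\theta/2.$$
Consequently every itemset with frequency at most $3\theta/2$ lies in $\mathcal C_\theta$, as do its supersets. Theorem 2 now gives
$$M\le\lambda\big(\sqrt{2\theta/n}+84000\rho\big).$$
For large $C$ we get $M+60\rho\le\varepsilon\le\theta/5$.

Let $t(A)\ge\theta+\varepsilon$. If $t(A)\le2\theta$, then $f(A)\ge t(A)-60\rho\ge\theta+M$. Otherwise $f(A)>3\theta/2\ge\theta+M$. Theorem 3 completes the proof. ∎

### 5.2 Labelled data and two-sided bounds

Suppose the data are independent, identically distributed pairs $(\tau_i,y_i)$, with outcomes $y_i\in[0,1]$. Put
$$g(A)=\mathbb E\big[y\,\mathbf 1\{A\subseteq\tau\}\big],\qquad \hat g(A)=\frac1n\sum_{i\in T_{\mathcal D}(A)}y_i.$$
Simultaneous intervals for $g$ and $t$ give intervals for the mean outcome of every subgroup defined by an itemset.

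For the upper endpoint we need a second index. Start from $B_{|A|}=A$. Obtain $B_{j-1}$ from $B_j$ by deleting an item with the fewest private rows in $B_j$, and let $p_j$ be that number of rows. Define
$$\Gamma^-(A)=\max\big\{\sqrt n,\ \max_j j\sqrt{p_j}\big\}.$$
This index is also computable in polynomial time.

**Theorem 5.** *With probability at least $1-2\delta$, all itemsets satisfy*
$$\hat g(A)-\lambda\Gamma(A)/n\ \le\ g(A)\ \le\ \hat g(A)+\lambda\Gamma^-(A)/n .$$
*Every one of these intervals has length $O(\lambda R_{\mathcal D}(2^{\mathcal I}))$.*

*Proof.* The proof of Theorem 1 gives the lower endpoint. We apply Fact 1 to the sum of the outcomes in each layer, and bound that sum under the square root by the number of rows. The length bound follows from Theorem 2 and from (2), applied to the $j$ items of $B_j$.

For the upper endpoint write $G=\Gamma^-(A)$. Private rows are disjoint, so $G\le n$. Put $B_j=A$ for $j>|A|$, and let $h$ be least with $2^h\ge G$. Since $p_j\le G^2/j^2$ is an integer, it vanishes for $j>G$. So $B_{2^h}$ and $A$ occur in the same rows.

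Define
$$Z_0=T(\emptyset)\setminus T(B_1),\qquad Z_i=T(B_{2^{i-1}})\setminus T(B_{2^i})\quad(1\le i\le h).$$
These sets are disjoint, avoid $T(A)$, and contain all rows outside $T_{\mathcal D}(A)$. The set $Z_i$ contains at most $2G^22^{-i}$ rows. It belongs to a family of at most $(2d+1)^{2^i}$ sets that does not depend on the data.

Apply Fact 1 with $x=2^i\ell$ to the $i$-th family, for every $i$, and apply Hoeffding's inequality to $\sum_i y_i$. The total failure probability is at most $\sum_{i\ge0}(3\delta/4n)^{2^i}+e^{-\ell}\le\delta$. Subtracting the contributions of the $Z_i$ from the total gives
$$n\big(g(A)-\hat g(A)\big)\le\sqrt{n\ell/2}+\sum_{i=0}^h\big(2\sqrt\ell\,G+2^i\ell\big)\le\lambda G.\qquad∎$$

## 6 Lower bounds

### 6.1 Comparison with unrestricted algorithms

Let $\hat\pi$ be the empirical distribution of $\mathcal D$. Let $\mathcal N(\mathcal D)$ be the set of distributions $\pi'$ with $\hat\pi/4\le\pi'\le4\hat\pi$.

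Call $\varepsilon$ *achievable* if some procedure has the following property for every $\pi'\in\mathcal N(\mathcal D)$. Given $n$ fresh samples from $\pi'$, with probability at least $2/3$ it returns a collection $\mathcal C$ with
$$\mathsf{TFI}(\pi',\theta+\varepsilon)\subseteq\mathcal C\subseteq\mathsf{TFI}(\pi',\theta).$$
The procedure may depend on $\mathcal D$, may take unlimited time, and need not be valid outside $\mathcal N(\mathcal D)$. The *local minimax margin* $\varepsilon^*(\mathcal D,\theta)$ is the infimum of the achievable $\varepsilon\ge0$.

**Theorem 6.** *There is an absolute constant $C$ such that, for every dataset and every $\theta\le1/2$,*
$$M(\mathcal D,\theta)\le C\lambda\Big(\varepsilon^*(\mathcal D,\theta)+\sqrt{\theta\ln n/n}\Big).$$

*Proof.* It suffices to show $\varepsilon^*=\Omega(\Gamma(A)/n)$ for each $A$ with $\theta\le f(A)\le3\theta/2$ and $\Gamma(A)>C_0\sqrt{n\theta\ln n}$, where $C_0$ is a large constant.

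Take $B,K,p$ from Lemma 2. By disregarding one of the $K$ items if necessary, assume that $K$ is even and $K\sqrt p\ge\Gamma(A)/1400$. The private rows lie in $T_{\mathcal D}(A)\setminus T_{\mathcal D}(B)$, so $Kp\le n\theta$. For large $C_0$ this gives
$$K=\frac{(K\sqrt p)^2}{Kp}\ge25\log_2(n+1).$$

*A family of itemsets.* Greedy packing gives at least $2^{0.18K}/(K+1)$ subsets $S$ of the $K$ items, each of size $K/2$, with $|S'\setminus S|\ge K/8$ for distinct $S,S'$. The frequency $f(B\setminus S)$ takes at most $n+1$ values. So there is a subfamily $\mathcal S$ of size at least $2^{K/10}$ on which it has a common value $\varphi\ge\frac34f(A)$.

*A family of distributions.* For each of the $K$ items let $P_a=T(B\setminus\{a\})\setminus T(B)$. These are disjoint subsets of $T(A)$, each with $\hat\pi(P_a)\ge p/n$. Put $\eta=\sqrt p/(10n)$. Obtain $\mu_S$ from $\hat\pi$ by rescaling each $P_a$, adding mass $\eta$ if $a\in S$ and removing mass $\eta$ otherwise. No probability changes by more than a tenth of its value. For distinct $S,S'\in\mathcal S$,
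$$\mu_S(T(B\setminus S))=\varphi+\eta K/2\le f(A),\qquad \mu_S(T(B\setminus S'))\le\varphi+\eta K/4.$$

Next we place the threshold between these values. Let
$$s=\frac{\theta}{\varphi+\eta K/3},\qquad s'=\frac{1-sf(A)}{1-f(A)}.$$
Obtain $\pi_S$ by multiplying $\mu_S$ by $s$ on $T(A)$ and by $s'$ elsewhere. Obtain $\pi_0$ from $\hat\pi$ in the same way. We have $s\in[2/3,4/3]$, $sf(A)\le2/3$ and $f(A)\le3/4$, so $s'\in[1/3,4]$. Thus $\pi_S\in\mathcal N(\mathcal D)$.

Under $\pi_S$, the itemset $B\setminus S$ has true frequency at least $\theta+\eta K/9$. For every other $S'\in\mathcal S$, the true frequency of $B\setminus S'$ is below $\theta$. A procedure achieving margin $\eta K/9$ would therefore identify $S$ with probability at least $2/3$.

*Identification is impossible.* Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence,
$$n\,\mathrm{KL}(\pi_S\|\pi_0)\le n\sum_a\frac{s\eta^2}{\hat\pi(P_a)}\le\frac K{75}.$$
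By Fano's inequality [23], a uniformly random $S\in\mathcal S$ is identified with probability at most
$$\frac{K/75+\ln2}{(K/10)\ln2}<\frac23 .$$
Hence $\varepsilon^*\ge\eta K/9=K\sqrt p/(90n)$. ∎

### 6.2 Efficient thresholds cannot match this margin

**Theorem 7.** *Fix $\gamma\in(0,1/4)$ and $\theta=1/2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm computes from $\mathcal D$ a number $\hat\theta$ with both of the following properties, for all large $d$ and all $n$ and $\pi$.*

1. *With probability at least $0.9$, $\mathsf{FI}(\mathcal D,\hat\theta)\subseteq\mathsf{TFI}(\pi,\theta)$.*
2. *If $\mathbb ER_{\mathcal D}(2^{\mathcal I})\le d^\gamma/\sqrt n$, then $\hat\theta\le\theta+d^{1/2-\gamma}/\sqrt n$ with probability at least $0.9$.*

The proof uses $n=2d^3$. For this $n$ and the distributions in property 2, Theorem 4 gives Certify the margin $O(\lambda d^\gamma/\sqrt n)$.

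*Proof.* Let $\beta=\gamma/2$. Given a graph on a set $V$ of $v$ vertices, it is NP-hard to distinguish independence number at least $v^{1-\beta}$ from independence number at most $v^\beta$ [9, 25]. We may assume that $v$ is large.

Put $k=\lceil1/\beta\rceil$, $\mathcal I=V^k$, $d=v^k$ and $n=2d^3$. For $y\in V^k$, let the transaction $\tau_y$ lack the item $x$ exactly when $x=y$ or some $x_i$ is adjacent to $y_i$. For $1\le j\le d$, let $\pi_j$ draw:

- each $\tau_y$ with probability $1/(2d)$;
- the full transaction $\mathcal I$ with probability $j/(2d)-1/n$;
- the empty transaction otherwise.

For an itemset $A$, let $F(A)$ be the set of $y$ such that some $y_i$ has a neighbour in the $i$-th projection of $A$. Then $A\not\subseteq\tau_y$ exactly when $y\in F(A)\cup A$.

*Small independence number.* There are at most $2^{kv}$ possibilities for $F(A)$. Every projection of $A\setminus F(A)$ is independent, so $|A\setminus F(A)|\le d^\beta$. The nonempty itemsets therefore have at most $2^{kv}(d+1)^{d^\beta}$ distinct supports in any sample. Since $v\le d^\beta$, Massart's lemma gives $R_{\mathcal D}(2^{\mathcal I})\le d^\gamma/\sqrt n$. So property 2 applies to every $\pi_j$.

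*Large independence number.* Let $Q$ be independent with $|Q|\ge v^{1-\beta}$, and let $A_0=\{(x,\dots,x):x\in Q\}$. Choose $m\ge d^{1-\beta}/4$ disjoint pairs in $Q^k\setminus A_0$. Consider the $2^m$ itemsets formed by adding one member of each pair to $A_0$. They all have the same set $F(A)$, which is disjoint from $Q^k$. So they all exclude the same number $j$ of the transactions $\tau_y$. Under $\pi_j$, each has true frequency $1/2-1/n<\theta$.

Let $Y_i$ be the difference between the numbers of draws of the two transactions of pair $i$. The largest of the $2^m$ frequencies equals their average plus $\sum_i|Y_i|/(2n)$. We have $\mathbb EY_i^2=n/d$ and $\mathbb EY_i^4\le4(n/d)^2$, so $\mathbb E|Y_i|\ge\frac12\sqrt{n/d}$. By McDiarmid's inequality, with probability at least $0.99$ the largest frequency is at least
$$\frac12-\frac1n+\frac{d^{1/2-\beta}}{16\sqrt n}-\frac2{\sqrt n}\ >\ \theta+\frac{d^{1/2-\gamma}}{\sqrt n}.$$
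By property 1, $\hat\theta$ exceeds the right-hand side with probability at least $0.89$.

Running the algorithm $O(\log d)$ times on samples from each $\pi_j$ distinguishes the two cases. ∎

### 6.3 Optimality for each single distribution is out of reach

Theorem 6 compares Certify with procedures that must work on a neighbourhood of distributions. For a single distribution, a much smaller margin may suffice because few itemsets have true frequency close to $\theta$. The negative-border analysis of [20] can benefit from this, and may then do better than Certify. We show that no polynomial-time procedure can always do so.

**Theorem 8.** *Assume that one-way functions exist. Fix $\gamma\in(0,1/4)$, $\theta=1/2$, and a polynomial-time procedure that is valid at level $1/10$. For infinitely many $d$ there are $n=\mathrm{poly}(d)$, a distribution $\pi$, and an itemset $A$ with*
$$\varepsilon:=t(A)-\theta\ge d^{1/2-\gamma}/\sqrt n,$$
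*such that:*

1. *with probability at least $0.99$, $\mathsf{FI}(\mathcal D,\hat\theta)=\mathsf{TFI}(\pi,\theta)$ for every $\hat\theta\in[\theta,\theta+\varepsilon/2]$;*
2. *the procedure reports $A$ with probability at most $1/4$.*

*Proof.* One-way functions give a pseudorandom generator $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ [10]. Let $m=\kappa^c$ for a large integer constant $c$.

*The items.* Given strings $y_{i,s}\in\{0,1\}^{2\kappa}$, for $i\le m$ and $s=\pm1$, write a CNF formula expressing
$$G(x_i)=y_{i,b_i}\quad\text{for all } i.$$
Its variables are the *selectors* $b_i\in\{\pm1\}$, the bits of the seeds $x_i$, and auxiliary variables determined by these. Add the clause $z\vee\neg z$ for every variable $z$. We may assume that there are no unit or repeated clauses.

Let the formula have $v$ variables and $h$ clauses. The items are its $d=2v$ literals. Since $d\le m\,\mathrm{poly}(\kappa)$, a large $c$ ensures that $d=o(m^2)$ and $d^{1/2-\gamma}=o(\sqrt m)$.

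*The distributions.* Put
$$w=\frac1{8m},\quad w_1=\frac w{4d},\quad w_2=\frac{w_1}{4h},\quad r=\frac{100d}{w_2},\quad n=8mr^2,\quad \xi=\frac1{10r}.$$
Let $\varepsilon=w\xi m/2=\sqrt{8m/n}/160$. For $b\in\{\pm1\}^m$, the distribution $\pi_b$ gives:

- probability $w(1-\xi sb_i)$ to the transaction lacking only the literal "selector $i$ equals $s$";
- probability $w_1$ to each transaction lacking only one non-selector literal;
- probability $w_2$ to each transaction lacking exactly the literals of one clause.

The remaining mass goes to $\mathcal I$ and $\emptyset$.

Ignore the terms in $\xi$ for a moment. The true frequency of a nonempty itemset then depends only on three numbers: its selector literals, its other literals, and the clauses that it meets. Different triples give frequencies at least $w_2$ apart. The triple $(m,v-m,h)$ occurs exactly for the satisfying assignments. Divide the remaining mass between $\mathcal I$ and $\emptyset$, independently of $b$, so that this triple gives $\theta-\varepsilon$. This is possible because the three kinds of transactions above have total mass less than $1/3$.

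The terms in $\xi$ change any true frequency by at most $2\varepsilon$. Under $\pi_b$, a satisfying assignment with selectors $b'$ has true frequency
$$\theta+w\xi\big(\langle b,b'\rangle-m/2\big). \tag{3}$$
Every other itemset has true frequency at distance at least $w_2-3\varepsilon\ge w_2/2$ from $\theta$.

*The experiment.* Choose $b$ and the seeds $x_i$ uniformly, and set $y_{i,b_i}=G(x_i)$. Let the other $m$ strings be either all uniform, or all outputs of $G$ on independent seeds. Draw $\mathcal D$ from $\pi_b$ and run the procedure. Check whether it reports the assignment $A$ given by $b$ and the seeds $x_i$. By (3), $t(A)=\theta+\varepsilon$. The experiment takes polynomial time, so the reporting probabilities in the two cases differ by $o(1)$.

*Pseudorandom strings.* Condition on all $2m$ seeds. They are independent of $b$ and define a satisfying assignment $A(b')$ for every $b'$.

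Given $\mathcal D$, the coordinates of $b$ are independent, with means $\mu_i=\tanh(Y_i\operatorname{artanh}\xi)$. Here $Y_i$ is the number of draws of the transaction for $(i,-1)$ minus the number for $(i,+1)$. Since
$$\mathbb EY_i^2\le2nw+4n^2w^2\xi^2=2.04r^2,$$
we have $\mathbb E\mu_i^2\le1/40$.

Draw $b'$ independently from this conditional distribution. By Markov's inequality, $\sum_i\mu_i^2<m/4$ with probability at least $0.9$. Hoeffding's inequality, applied given $\mathcal D$, then shows that $\langle b,b'\rangle<m/2$ with probability at least $0.9-o(1)$. On this event $A(b')$ is not a TFI of $\pi_b$, by (3). By validity, $A(b')$ is reported with probability at most $0.2+o(1)$. The pairs $(\mathcal D,b)$ and $(\mathcal D,b')$ have the same distribution, so the same bound holds for $A=A(b)$.

*Uniform strings.* The reporting probability is again at most $0.2+o(1)$. With probability at least $1-m2^{-\kappa}$, none of the uniform strings is in the range of $G$. For large $\kappa$ we can therefore fix strings with this property, together with $b$ and the seeds, so that claim 2 holds.

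All satisfying assignments now have selectors $b$, and hence true frequency $\theta+\varepsilon$. Their supports differ only on transactions of the second kind. The largest of their deviations $|f-t|$ thus has expectation at most
$$\frac1{\sqrt n}+d\sqrt{\frac{w_1}{n}}=O\Big(\sqrt{\frac d{mn}}\Big)=o(\varepsilon).$$
By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all other itemsets deviate by at most $\sqrt{d/n}\le w_2/100$. Claim 1 follows. ∎

## 7 Conclusions

The margin that a dataset calls for is hard to approximate, yet it can be attained in polynomial time up to logarithmic factors. The absence index does this by measuring, for one itemset at a time, how far selection could have inflated its frequency. Under standard assumptions, the result cannot be obtained with a single threshold, and cannot be extended to optimality for each individual distribution.

The guarantees are theoretical. We have not optimized the factor $60\ln^2(4nd/\delta)$ and have run no experiments, so we do not claim an improvement over [17] on datasets where its search finishes. Two questions remain. The first is the exact logarithmic price of polynomial time. The second is whether similar certificates exist for sequences and subgraphs, where a pattern is not a conjunction of features from a short list.
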